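# Order Independence Restricts Efficient Learning

Claude

*Autonomous unpublished manuscript*

Key words: Algorithmic Learning Theory, Mistake Bounds, Computational Complexity

## Abstract

This paper investigates whether a polynomial time learner can afford to forget the *order* of its data. Without resource bounds, the order is never needed for learning in the limit or for mistake-bounded prediction. Lange and Zeugmann asked whether *set-driven* learners, whose output depends only on the set of data seen, are weaker than unrestricted ones when learning has to be efficient.

We answer this question for two learning models. For learning from positive data, we construct an indexed family that is learnable in polynomial time with linearly many mind changes by an iterative, consistent, conservative and strong-monotonic machine. No polynomial time set-driven machine learns it with polynomially many mind changes, whatever its hypothesis space, unless $\mathcal{NP}\subseteq\mathcal P/poly$.

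Our main result concerns prediction from positive and negative data. If one-way functions exist, then some family is predictable in polynomial time with linearly many mistakes on *every* order of presentation, while no polynomial time *rearrangement-independent* predictor, even a randomized one, achieves $poly\cdot T^{1-\varepsilon}$ mistakes in $T$ rounds for any $\varepsilon>0$. One-way functions are necessary for such a separation on efficiently samplable data. If $\mathcal P=\mathcal{NP}$, then order independence costs no additional mistakes in either model.

## 1. Introduction

A learner receives its data one after another, but the language it has to learn is a set. If it must succeed on every order of presentation, then the order tells it nothing about the target. It is therefore tempting to regard any dependence on the order as an accident of implementation. We show that this view is wrong for learners that have to be efficient.

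Let us describe the setting informally. An *inductive inference machine* (abbr. IIM) reads a *text*, i.e., an enumeration of the target language, and outputs hypotheses that have to converge to a correct one (cf. Gold [10]). It is *set-driven* if its hypothesis is determined by the set of strings read, and *rearrangement-independent* if it is determined by this set and the length of the input. A *predictor* is shown one string at a time, guesses whether it belongs to the target, and is then told the answer (cf. Littlestone [19]). Many general learning principles are rearrangement-independent. Examples are empirical risk minimization, Bayesian prediction, the halving algorithm and Littlestone's optimal algorithm.

The classical results say that nothing is lost by this. Schäfer-Richter [24] and Fulk [9] proved that every IIM can be made rearrangement-independent. With both positive and negative data, even set-drivenness is no restriction (cf. Blum and Blum [5], Aschenbach, Kötzing and Seidel [2]). Recently, Lu [20] obtained a set-driven normal form for all predictors that make finitely many mistakes. Set-driven learning from text is weaker, but the reason is that the learner cannot use the length of its input. Lange and Zeugmann [17] established this weakness for indexed families of recursive languages. They also showed that, given a free choice of the hypothesis space, set-driven IIMs are exactly as powerful as *conservative* ones, which keep a hypothesis until it is contradicted. For related results see Kinber and Stephan [16] and Berger et al. [3].

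Lange and Zeugmann [17, Section 5] asked for a complexity theoretic counterpart of their separation. They suggested that, if $\mathcal P\neq\mathcal{NP}$, some indexed family might be learnable in polynomial time, though not by any efficient set-driven algorithm. If only the update time is charged, the answer is uninformative. By Pitt's [22] delaying technique, every learnable family is learnable with polynomial update time, including those that have no set-driven learner at all. Hence we follow Pitt and Littlestone and also bound the number of mistakes or mind changes.

The usual sources of hardness do not apply to the resulting problem. Wiehagen and Zeugmann [28] separated efficient consistent learning from inconsistent learning by making it hard to find a hypothesis that fits the data. In our situation such a hypothesis can be found quickly and independently of the order, by sorting the data and running the given learner. The cryptographic classes of Blum [4] and Bun [6] are hard for *all* efficient predictors. The closest result known to us is due to Bun, Cohen and Desai [7]. Under assumptions comparable to obfuscation, they showed that efficient predictors cannot always be turned into efficient differentially private learners. Their lower bound concerns privacy on independent samples, where the order can be discarded at no cost.

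We obtain the following results. If $\mathcal P=\mathcal{NP}$, then efficient consistent and conservative IIMs, as well as efficient deterministic predictors, can be made set-driven with the same mistake bound (cf. Theorem 1). If $\mathcal{NP}\not\subseteq\mathcal P/poly$, then the equivalence of conservative and set-driven learning fails in polynomial time (cf. Theorem 2). This assumption is stronger than the one proposed in [17], but it is the exact condition for non-uniform set-driven learners (cf. Corollary 3). If one-way functions exist, then even rearrangement-independence is a severe restriction, despite negative data and randomization (cf. Theorem 4 and Corollary 5). On samplable data this phenomenon characterizes the existence of one-way functions (cf. Theorem 6).

Both separations rest on one idea. The data of a block first spell out a codeword that encodes the solution of a hard problem. Afterwards all other symbols are presented at every position, so that the codeword disappears from the *set* of data. A learner that remembers the solutions of two blocks can skip ahead, whereas an order-independent learner never sees two of them at once. The difficulty is to let the first learner succeed on every order. We arrange that any sufficiently large collection of symbols yields either a solution or a short algebraic refutation, and that both outcomes are useful.

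Several known tools enter. Lemma 1 is in the spirit of the subspace evasive sets of Dvir and Lovett [8]. The passage from algebraic refutations to secret sharing uses span programs (cf. Karchmer and Wigderson [15], Pudlák and Sgall [23]). Trees of keys are due to Goldreich, Goldwasser and Micali [11], and Blum [4] used them against predictors.

## 2. Preliminaries

Languages are nonempty subsets of $\{0,1\}^*$. An ***indexed family*** $\mathcal L$ is a sequence of languages with uniformly decidable membership (cf. Angluin [1]). A ***text*** for $L$ is an infinite sequence with range $L$. The range of a finite sequence $\sigma$ is denoted by $\sigma^+$. An ***IIM*** is a computable map $M$ from finite sequences to hypotheses. Any hypothesis space with uniformly decidable membership is permitted. We write $L(M(\sigma))$ for the language hypothesized, and take it to be $\emptyset$ for the empty sequence.

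**Definition 1. (Gold [10])** *$M$ **learns** $\mathcal L$ iff, on every text for every $L\in\mathcal L$, its hypotheses converge to a single hypothesis describing $L$.*

The next properties are required only on initial segments of texts for members of $\mathcal L$.

**Definition 2. (cf. [1, 17, 24, 27])** *An IIM $M$ is*

(A) ***set-driven*** *iff $M(\sigma)$ depends only on $\sigma^+$,*

(B) ***rearrangement-independent*** *iff $M(\sigma)$ depends only on $\sigma^+$ and the length of $\sigma$,*

(C) ***consistent*** *iff $\sigma^+\subseteq L(M(\sigma))$,*

(D) ***conservative*** *iff $(\sigma s)^+\subseteq L(M(\sigma))$ implies $M(\sigma s)=M(\sigma)$,*

(E) ***strong-monotonic*** *iff $L(M(\sigma))\subseteq L(M(\sigma s))$,*

(F) ***iterative*** *iff $M(\sigma s)$ is computed from $M(\sigma)$ and $s$ alone.*

On reading $s$ after $\sigma$, the IIM makes a ***mind change*** if $M(\sigma s)\ne M(\sigma)$, and a ***mistake*** if $s\notin L(M(\sigma))$. Every language has a ***size*** $\|L\|$. Theorem 1 holds for any notion of size. In the families we construct, all strings of $L$ have the same length, and $\|L\|$ is this length. Moreover, each of these languages is recognized by a circuit of size polynomial in $\|L\|$.

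**Definition 3. (cf. Pitt [22])** *An IIM $M$ learning $\mathcal L$ is **efficient** iff*

(1) *$M(\sigma)$ is computable in time polynomial in the total length of $\sigma$,*

(2) *"$s\in L(M(\sigma))$" is decidable in polynomial time from $\sigma$ and $s$,*

(3) *for some polynomial $p$, $M$ makes at most $p(\|L\|)$ mistakes on every text for every $L\in\mathcal L$.*

*It is **non-uniformly efficient** iff the same holds with polynomial advice in (1) and (2).*

The order-dependent learners we construct satisfy much more, so their advantage does not come from delaying. We call an efficient IIM ***economical*** if it has Properties (C) through (F), changes its mind at most $\|L\|$ times, and spends time polynomial in $\|L\|$ on each string.

An ***example*** for $L$ is a string together with its label, which is 1 if the string belongs to $L$ and 0 otherwise.

**Definition 4. (cf. Littlestone [19])** *A **predictor** is a possibly randomized algorithm that receives a finite sequence of examples, called the history, and a string, and guesses the label of this string. A wrong guess is a **mistake**.*

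*The predictor is **$\delta$-rearrangement-independent** for $\mathcal L$ iff permuting a history of examples for any $L\in\mathcal L$ changes the probability of guessing 1 by at most $\delta$. It is **set-driven** iff this probability depends on the history only through its range.*

We omit $\delta$ if it is 0. The running time of a predictor is measured in the length of its entire input, including the history. An economical IIM hypothesizes only subsets of the target. Therefore, feeding it the positive examples and predicting by its hypothesis yields a deterministic polynomial time predictor with at most $\|L\|$ mistakes.

Finally, we state the cryptographic results needed in Section 6. Adversaries are uniform probabilistic polynomial time algorithms, and $\lambda$ is the security parameter. A quantity is *negligible* if it is $\lambda^{-\omega(1)}$. A polynomial time function is *one-way* if every adversary finds a preimage of its value on a random input with only negligible probability. Two distributions are *indistinguishable* if every adversary has negligible advantage in telling them apart.

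**Proposition 1. (Håstad, Impagliazzo, Levin and Luby [12])** *If one-way functions exist, then there is a polynomial time generator $G$ that stretches a uniform seed of length $\lambda$ to any prescribed polynomial length, with output indistinguishable from uniform.*

Let $G_3$ denote $G$ with output length $3\lambda$. For $\rho\in\{0,1\}^{3\lambda}$, a message $\kappa\in\{0,1\}^\lambda$ and coins $s_1,\dots,s_\lambda\in\{0,1\}^\lambda$, the *commitment* is
$$Com_\rho(\kappa;s_1,\dots,s_\lambda)=(G_3(s_i)\oplus\kappa_i\rho)_{i\le\lambda}.$$
The message and the coins form an *opening* of it. Call $\rho$ *binding* if it is not the exclusive or of two values of $G_3$.

**Proposition 2. (Naor [21])** *A uniform $\rho$ is binding with probability at least $1-2^{-\lambda}$. For binding $\rho$, all openings of a commitment contain the same message. Commitments with uniform coins to any two given messages are indistinguishable, even if $\rho$ is known.*

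**Proposition 3. (Impagliazzo and Luby [14])** *Suppose that one-way functions do not exist. Let $(f_\lambda)$ be a uniformly polynomial time computable sequence of functions on inputs of polynomial length, and let $p$ be a polynomial. Then there is a probabilistic polynomial time algorithm $Inv$ such that, for infinitely many $\lambda$ and uniform $\omega$, the statistical distance between $(\omega,f_\lambda(\omega))$ and $(Inv(1^\lambda,f_\lambda(\omega)),f_\lambda(\omega))$ is at most $1/p(\lambda)$.*

## 3. Learning without the Order of the Data

We begin by showing that an $\mathcal{NP}$ search can replace the order. The argument is related to Lu's [20] canonical mistake transcripts. We select a *longest* transcript, which preserves the mistake bound.

**Theorem 1.** *Let $M$ be a consistent and conservative IIM that learns $\mathcal L$ with at most $b(L)$ mistakes on every text for $L\in\mathcal L$. Then a set-driven IIM $M'$ learns $\mathcal L$ with the same bound. If $M$ is efficient, then $M'$ is efficient provided $\mathcal P=\mathcal{NP}$, and non-uniformly efficient provided $\mathcal{NP}\subseteq\mathcal P/poly$.*

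*Likewise, every deterministic predictor can be made set-driven with the same mistake bound, and polynomial time is preserved if $\mathcal P=\mathcal{NP}$.*

*Proof.* A *chain* is a sequence of distinct strings on which $M$ makes a mistake at every step. A chain of strings from $L\in\mathcal L$ has length at most $b(L)$.

**IIM $M'$:** "Given $\sigma$, find the lexicographically least chain $\tau$ among the longest chains of strings from $\sigma^+$. Output $M(\tau)$."

Here single strings are compared by length first. Clearly, $M'$ is set-driven. If $s\in L\setminus L(M(\tau))$, then $s\notin\tau^+$ by consistency, and so $\tau s$ is a chain. Thus every mistake of $M'$ increases the maximal chain length, and there are at most $b(L)$ mistakes.

Let $\tau^*$ be the least among the longest chains of strings from $L$. It exists, since tuples of a fixed length are well-ordered. On every text for $L$, the IIM $M'$ converges to $M(\tau^*)$. Maximality gives $L\subseteq L(M(\tau^*))$. Being conservative, $M$ keeps this hypothesis on every text for $L$ that begins with $\tau^*$. Hence it is correct.

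If $M$ is efficient, then it is an $\mathcal{NP}$ question whether $\sigma^+$ contains a chain of given length with a given prefix. Polynomially many such questions determine $\tau$.

For a predictor, first modify it to repeat the labels it has already seen. Then use chains of distinct examples in the same way. □

## 4. Learning from the Order of the Data

This section presents the construction common to both separations. It uses no complexity assumption.

A ***frame*** is a triple $(h,k,q)$ with $h,k\ge2$, where $q$ is a power of 2 and
$$q\ge h^2(k+2)^{m+1}\quad\text{for } m=h^2 .$$
We set $F=GF(q)$, $n=q^h$ and $d=k^m$. Fix canonically distinct elements $\gamma_0,\dots,\gamma_{k-1}\in F$. For $x\in F^m$ write $x(Z)=x_1+x_2Z+\dots+x_mZ^{m-1}$. With $0^0=1$, define
$$c(w,x)=\sum_{i=0}^{k-1}w_i\,x(\gamma_i)^i\qquad(w\in F^k).$$
This is the symbol at position $x$ of the codeword of $w$. For $a\in F$, let $\ell_{x,a}=c(W,x)-a$. It is a nonzero affine polynomial in the variables $W=(W_0,\dots,W_{k-1})$.

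**Lemma 1.** *If $D\subseteq F^m$ has $d$ elements, then the space $\{w\mid c(w,x)=0\text{ for all }x\in D\}$ has dimension less than $m$.*

*Proof.* Otherwise the space contains vectors $w^1,\dots,w^m$ whose last nonzero entries equal 1 and occur at distinct positions $i_1,\dots,i_m$. Setting $Z_j=x(\gamma_{i_j})$ is an invertible linear change of coordinates on $F^m$, since its matrix is a Vandermonde matrix. In these coordinates, $c(w^j,x)$ is $Z_j^{i_j}$ plus terms of smaller total degree.

Hence, on $D$, every monomial divisible by some $Z_j^{i_j}$ agrees with a linear combination of monomials of smaller degree. Every function from $D$ to $F$ is given by a polynomial. So the $d$-dimensional space of these functions is spanned by the monomials in which each $Z_j$ has exponent less than $i_j$. There are at most $(k-1)^m<d$ of those, a contradiction. □

A ***system*** $E$ is a set of polynomials of degree at most 2 in $W$ with coefficients in $GF(2)\subseteq F$. A ***solution*** is a common zero in $\{0,1\}^k$. By passing to a basis of its span, we encode a system with $(k+1)^4$ bits. Solvability is $\mathcal{NP}$-complete, since a circuit can be described with one variable per wire and one equation per gate.

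Let $\bar E=E\cup\{W_i^2-W_i\mid i<k\}$. The common zeros of $\bar E$ in $F^k$ are exactly the solutions of $E$. Let $V$ be the space of polynomials over $F$ in $W$ of degree at most $m+1$. Its dimension is at most $(k+1)^{m+1}\le q$. Let $I(E)\subseteq V$ be spanned by all $\mu g$, where $g\in\bar E$ and $\mu$ is a monomial of degree at most $m-1$.

**Lemma 2.** *Let $\ell_1,\dots,\ell_d$ be polynomials $\ell_{x,a}$ with pairwise distinct $x$, and let $E$ be a system. In time polynomial in $q$ one can find a solution of $E$ at which all $\ell_s$ vanish, or determine that there is none. In the latter case,*
$$1\in N:=I(E)+\mathrm{span}\{\mu\ell_s\mid s\le d,\ \deg\mu\le m\}.$$

*Proof.* If the $\ell_s$ have no common zero, then 1 is a linear combination of them. Otherwise, by Lemma 1, Gaussian elimination leaves $r\le m-1$ free variables. It provides affine functions $A_i$ of the free variables such that every $W_i-A_i$ is a linear combination of the $\ell_s$. For $\alpha\in\{0,1\}^r$, let $p^\alpha$ be the common zero of the $\ell_s$ whose free variables equal $\alpha$. Every solution sought is among these $2^r\le q$ points, and we test them all.

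Suppose that none is a solution. Fix $\alpha$. Let $\chi_\alpha$ be the product, over the free variables, of $W_i$ if $p_i^\alpha=1$ and of $1-W_i$ otherwise. We assert that
$$f\chi_\alpha\,(W_i-p^\alpha_i)\in N\quad\text{for all $i$ and all $f$ of degree at most 1.}\tag{1}$$
If $W_i$ is free, this polynomial is $W_i^2-W_i$ times a polynomial of degree at most $r$, and so it lies in $I(E)$. In general, $W_i-p_i^\alpha=(W_i-A_i)+(A_i-A_i(\alpha))$. The first summand is a combination of the $\ell_s$, and $\deg f\chi_\alpha\le m$. The second is a combination of the terms already treated. This proves (1).

Choose $g\in\bar E$ with $g(p^\alpha)\neq0$, and write $g-g(p^\alpha)=\sum_i f_i\,(W_i-p_i^\alpha)$ with $\deg f_i\le1$. Since $\chi_\alpha g\in I(E)$, (1) yields $\chi_\alpha\in N$. Finally, $\sum_\alpha\chi_\alpha=1$. □

Next, consider the complete ordered $n$-ary tree of depth $h$. We identify its nodes with the sequences over $F^h$ of length at most $h$, and thus its leaves with the elements of $F^m$. A ***cell*** is a pair $(x,y)$ consisting of a leaf $x$ and a vector $y\in F^h$. There are $n^{h+1}$ cells. The cell lies *below* every node on the path from the root to $x$, including $x$. If $v$ is the node of depth $j\geq1$ on this path, then $\ell_{x,y_j}$ is the ***form*** of the cell at $v$.

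Assume that a system $E_v$ is attached to every non-root node $v$. Let $\sigma$ be a finite sequence of cells. We define the following notions relative to $\sigma$.

- $U_v(\sigma)$ is the span of the forms at $v$ of the cells of $\sigma$ below $v$.
- Suppose that at least $d$ distinct leaves below a non-root node $v$ occur in $\sigma$. Take the first $d$ of them and the first cell of each. Then $v$ is ***solved*** if the forms at $v$ of these cells all vanish at some solution of $E_v$, and ***refuted*** otherwise.
- A node is ***open*** if it is refuted, or has two solved children, or has an open parent.
- A node is ***exposed*** if it has an open grandparent.

Let $H(\sigma)$ be the set of all cells $(x,y)$ satisfying the following conditions.

(H1) The leaf $x$ occurs in $\sigma$ or is open.

(H2) For every non-root node $v$ on the path to $x$, either $v$ is exposed or the form of $(x,y)$ at $v$ belongs to $U_v(\sigma)$.

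The properties of nodes just defined persist when $\sigma$ is extended. Hence $\sigma^+\subseteq H(\sigma)\subseteq H(\sigma e)$ for every cell $e$.

**Lemma 3.** *If $e_s\notin H(e_1,\dots,e_{s-1})$ for $s=1,\dots,t$, then $t\le n^3$.*

*Proof.* When discussing $e_s$, we understand all notions relative to $e_1,\dots,e_{s-1}$. Call $e_s$ *fresh* if it violates (H1).

*Claim 1.* There are at most $hnd$ fresh cells.

No node on the path of a fresh cell is open, so none is refuted. Its leaf is not solved. Charge the cell to the topmost non-root node $v$ on its path that is not solved. Fewer than $d$ leaves below $v$ have occurred, and the cell adds a new one. Thus every node is charged at most $d$ times.

Let $u$ be the parent of $v$. Then $u$ is not open, and all non-root nodes on the path to $u$, including $u$, are solved. Suppose that a later fresh cell leads to a node $u'\neq u$ of the same depth. At that time the last common ancestor of $u$ and $u'$ has two solved children. So $u'$ is open, a contradiction. Hence there are at most $h$ nodes $u$, and at most $hn$ charged nodes. This proves Claim 1.

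*Claim 2.* There are at most $h^2n^2d(k+1)$ other cells.

Such a cell violates (H2) at a node $v$ that is not exposed. It increases the dimension of $U_v$, which can happen at most $k+1$ times for each $v$. Let $u$ be the parent of $v$, and let $e$ be the first cell of the sequence below $u$. Before $e$, no node in the subtree of $u$ is solved or refuted. The parent of $u$, if it exists, is not open, since $v$ is not exposed. Therefore $e$ is fresh.

Thus $v$ is a child of a node on the path of a fresh cell. By Claim 1 there are at most $hnd\cdot hn$ such nodes. This proves Claim 2.

Altogether, $t\le h^2k^m(k+2)n^2\le qn^2\le n^3$. □

Note that the exponent 3 does not depend on $h$.

**Lemma 4.** *Suppose that every $L\in\mathcal L$ is given by a frame, systems $E_v$, a set $X$ of cells, and strings $s(e)$ of length $n^3$ displaying the frame and $e$, such that $L=\{s(e)\mid e\in X\}$. Assume that for every nonempty sequence $\sigma$ of cells from $X$:*

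(a) *$H(\sigma)\subseteq X$,*

(b) *a fixed polynomial time algorithm, given the strings of $\sigma$ and a cell $e$, decides whether $e\in H(\sigma)$, and if so outputs $s(e)$.*

*Then $\mathcal L$ has an economical IIM.*

*Proof.* Hypotheses are lists of strings. A nonempty list describes those strings $s$ that the algorithm in (b), run with a clock, outputs when given the list and the cell displayed in $s$. The empty list describes $\emptyset$.

**IIM $M$:** "Start with the empty list. If the next string belongs to the language described by the current list, keep the list. Otherwise, append the string."

A list with cells $\sigma$ describes $\{s(e)\mid e\in H(\sigma)\}$, which is a subset of $L$ by (a). So $M$ has Properties (C) through (F). By Lemma 3 the list has at most $n^3=\|L\|$ entries. This bounds the mind changes, the mistakes and the time per string. By consistency the final hypothesis contains $L$, and hence equals $L$. □

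It remains to define the order that is hard to forget. Suppose that a solution $w_v$ of $E_v$ has been chosen for every non-root node $v$. A cell below $v$ is ***true at*** $v$ if its form at $v$ vanishes at $w_v$. For a node $v$ and a leaf $x$ we define:

- $B_v$ is the set of cells below $v$ that are true at all non-root *proper* ancestors of $v$.
- $e_x$ is the unique cell with leaf $x$ that is true at all non-root nodes on its path.
- $S_x$ is the union of the $B_v$, where $v$ ranges over all left siblings of nodes on the path to $x$.

Observe that $S_x$ and $e_x$ depend only on the solutions on the path to $x$. Moreover, $e_x\notin S_x$.

Let $x$ be to the left of $x'$, and let $v$ be the first node on the path to $x$ that is not on the path to $x'$. The cells of $S_x\cup\{e_x\}$ below $v$ belong to $B_v\subseteq S_{x'}$. The others belong to sets $B_u$ that also occur in the definition of $S_{x'}$. Hence $S_x\cup\{e_x\}\subseteq S_{x'}$.

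Consequently, all cells can be listed without repetition so that, for every leaf $x$, *the cells preceding $e_x$ are exactly those of $S_x$.* We order the cells in the gaps lexicographically and call the resulting list the ***schedule***.

## 5. Efficient Learning with Set-Driven IIMs

We now turn to the problem of Lange and Zeugmann. The lower bound on mind changes below does not even require the hypotheses to be efficiently evaluable.

**Theorem 2.** *There is an indexed family $\mathcal L_1$ with the following properties.*

(1) *$\mathcal L_1$ has an economical IIM.*

(2) *Let $\hat M$ learn $\mathcal L_1$ and be computable in polynomial time with polynomial advice. Assume that $\hat M$ is set-driven, or that it is rearrangement-independent, consistent and conservative. If the number of its mind changes is polynomially bounded in $\|L\|$, or if it is non-uniformly efficient, then $\mathcal{NP}\subseteq\mathcal P/poly$.*

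*Proof.* A *table* for a frame consists of systems $E_{j,\iota}$ for $1\le j\le h$ and $1\le\iota\le n$. A node of depth $j$ that is the $\iota$-th child of its parent receives the system $E_{j,\iota}$. The path to a leaf $x$ uses $h$ entries of the table. We say that the other entries are *off* $x$.

The string $s(e)$ consists of the frame, the table and $e$, padded to length $n^3$. There is enough room, since the table has $hn(k+1)^4\le n^2$ bits. For a fixed frame and table we identify cells with their strings.

For every frame and every table, $\mathcal L_1$ contains

(i) the set of all cells,

(ii) the sets $S_x$ and $S_x\cup\{e_x\}$, for every leaf $x$ other than the leftmost one and every choice of solutions on the path to $x$, provided that all entries off $x$ are unsolvable.

These conditions are decidable, and so $\mathcal L_1$ is an indexed family.

*Claim 1.* $\mathcal L_1$ has an economical IIM.

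We apply Lemma 4. Condition (b) follows from Lemma 2, since every string displays the table. Only nodes above cells of $\sigma$ can be solved or refuted, so only polynomially many nodes have to be examined. Condition (a) is trivial for (i).

Let $X$ be as in (ii), let $v_0,\dots,v_h$ be the path to $x$, and let $\sigma$ be a sequence from $X$. For $i\ge1$, every cell of $X$ below $v_i$ is true at $v_i$. Hence $v_i$ is not refuted, and all of $U_{v_i}(\sigma)$ vanishes at $w_{v_i}$. Furthermore, $v_i$ is the only child of $v_{i-1}$ with a solvable system. By induction from the root, no node on the path is open, and therefore none is exposed. Now let $e=(x',y)\in H(\sigma)$.

*Case 1.* $x'=x$.

By (H1), $x$ occurs in $\sigma$, and so $e_x\in X$. By (H2), $e$ is true at $v_1,\dots,v_h$. Thus $e=e_x$.

*Case 2.* $x'\ne x$.

Let $v$ be the first node on the path to $x'$ that is not on the path to $x$, and let $j$ be its depth. Its parent is not open. Hence (H1) implies that some cell of $\sigma$ lies below $v$. So $v$ is a left sibling of $v_j$. By (H2), $e$ is true at $v_1,\dots,v_{j-1}$. Thus $e\in B_v\subseteq X$. This proves Claim 1.

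Now let $\hat M$ be as in (2), and let the polynomial $p$ bound its mind changes or its mistakes, respectively. Whenever the range of its input equals a language of $\mathcal L_1$, its hypothesis is correct. Indeed, under either assumption it keeps this hypothesis on every continuation to a text for that language.

Fix $h\geq 2$ such that $p(n^3)+1\le n^h/2$ for all large $n$. For each large $k$, take the least $q$ that yields a frame. Then $n$ and the number of cells are polynomial in $k$. Hence the following test has circuits of size polynomial in $k$.

**Algorithm $\mathcal A$:** "The input is a table, a leaf $x$, and solutions on the path to $x$. If $x$ is the leftmost leaf, reject. Otherwise, let $\sigma$ and $\sigma'$ list $S_x$ and $S_x\cup\{e_x\}$ in lexicographical order.

If $p$ bounds the mind changes, accept iff $\hat M(\sigma)=\hat M(\sigma')$.

If $p$ bounds the mistakes, accept iff $e_x\in L(\hat M(\sigma))$."

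*Claim 2.* If all entries off $x$ are unsolvable, then $\mathcal A$ rejects. If all entries are solvable and a solution of each is fixed, then $\mathcal A$ accepts for at least half of the leaves.

In the first case we may assume that $x$ is not leftmost. Then both $S_x$ and $S_x\cup\{e_x\}$ belong to $\mathcal L_1$. So $\hat M(\sigma)$ and $\hat M(\sigma')$ describe exactly these sets, and $\mathcal A$ rejects.

In the second case the schedule is an initial segment of a text for the language (i). Its prefixes ending just before and just after $e_x$ are permutations of $\sigma$ and $\sigma'$. Thus every rejection, except at the leftmost leaf, is a mind change or a mistake, respectively, at $e_x$. Hence there are at most $p(n^3)+1\le n^h/2$ rejections. This proves Claim 2.

*Claim 3.* Let $\nu_1$ be any distribution on solvable systems and $\nu_0$ any distribution on unsolvable systems in $k$ variables. Then some circuit $C$, obtained by fixing inputs of $\mathcal A$, satisfies
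$$\Pr_{E\sim\nu_1}[C(E)=1]-\Pr_{E\sim\nu_0}[C(E)=1]\ \ge\ \eta:=\frac1{2hn}.$$

Choose $x$ uniformly and all entries independently from $\nu_1$, each with its least solution. By Claim 2, $\mathcal A$ accepts with probability at least $1/2$. Fix $x$, the entries on its path and their solutions so that this remains true. Now switch the entries off $x$ from $\nu_1$ to $\nu_0$, one at a time. After fewer than $hn$ switches the probability is 0. So some switch lowers it by at least $\eta$. By averaging, all other entries can be fixed while preserving this difference. This proves Claim 3.

We finish with a standard minimax argument (cf. Lipton and Young [18]). One player chooses a circuit $C$ as in Claim 3. The other chooses a solvable $E$ and an unsolvable $E'$, and the payoff is $C(E)-C(E')$. The expected payoff depends only on the marginal distributions of $E$ and $E'$. So the value of the game is at least $\eta$.

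Hence there is a distribution on circuits under which the acceptance probability of every solvable system exceeds that of every unsolvable one by at least $\eta$. There are at most $2^{(k+1)^4}$ systems. By Hoeffding's inequality and the union bound, some sample of $O(k^4/\eta^2)$ circuits approximates all these probabilities within $\eta/3$. Comparing the sample average with a fixed threshold decides solvability. Thus $\mathcal{NP}\subseteq\mathcal P/poly$. □

The family $\mathcal L_1$ does have a set-driven IIM with at most $\|L\|$ mistakes, by Theorem 1. It also has a polynomial time set-driven IIM, namely the one that hypothesizes $\sigma^+$. Only the combination fails. Theorems 1 and 2 give the following characterization.

**Corollary 3.** *$\mathcal{NP}\not\subseteq\mathcal P/poly$ if and only if some indexed family has an efficient, consistent and conservative IIM but no non-uniformly efficient set-driven IIM.*

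## 6. Efficient Learning with Rearrangement-Independent Predictors

The last proof exploits the fact that a learner from text has to identify finite sublanguages without negative data. A predictor has no such obligation. It may overgeneralize freely, toss coins and count the rounds. Nevertheless, it needs the order.

**Theorem 4.** *If one-way functions exist, then there is an indexed family $\mathcal L_2$ with the following properties.*

(1) *$\mathcal L_2$ has an economical IIM, and hence a deterministic polynomial time predictor with at most $\|L\|$ mistakes.*

(2) *For every $h\ge2$ there are a polynomially bounded function $n=n(\lambda)\ge\lambda$ and a polynomial time sampler that, on input $1^\lambda$ for large $\lambda$, outputs $T=2n^{h+1}$ labeled strings. With probability at least $1-2^{-\lambda}$ these are examples for a language in $\mathcal L_2$ of size $n^3$. On this sequence, every probabilistic polynomial time $\delta$-rearrangement-independent predictor for $\mathcal L_2$ makes in expectation at least*
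$$\left(\tfrac12-\delta-o(1)\right)n^h$$
*mistakes.*

*Proof.* Describe by equations a circuit that verifies openings of commitments. This gives polynomial time computable systems $E(\rho,z)$ in $k(\lambda)\ge3\lambda^2$ variables, where $k(\lambda)$ is polynomially bounded. Every opening of $z$ efficiently yields a solution of $E(\rho,z)$, and every solution contains an opening. We identify $\{0,1\}^\lambda$ with $GF(2^\lambda)$, which can be constructed in polynomial time (cf. Shoup [26]).

A language is specified by $\lambda$, a frame $(h,k(\lambda),q)$ with $n<2^\lambda$, a string $\rho\in\{0,1\}^{3\lambda}$, and a pair $(K,R)$ for the root. Every node $u$ will have such a pair. Here $K_u\in\{0,1\}^\lambda$ is its *key*, and $R_u$ consists of an element $r_u\in GF(2^\lambda)$ and coins for $n$ commitments. From $(K_u,R_u)$ we derive the data of the children of $u$ as follows.

(i) Cut $G(K_u)$ into disjoint pieces $(K_v,R_v,Q_v)$, one triple for each child $v$.

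(ii) If $v$ is the $\iota$-th child, read $\iota$ in binary as a nonzero element of $GF(2^\lambda)$, and set $\kappa_v=K_u+\iota\, r_u$. Any two of these shares determine $K_u$ (cf. Shamir [25]). Let $z_v$ be the commitment to $\kappa_v$ with the $\iota$-th coins of $R_u$. Set $E_v=E(\rho,z_v)$, and let $w_v$ be the solution given by this opening.

(iii) Regard $K_v$ as a vector in $F^\lambda$. Let $\Lambda_v\colon V\to F^\lambda$ be a linear map that vanishes on $I(E_v)$ and satisfies $\Lambda_v(1)=K_v$. Such maps exist, since $E_v$ is solvable and thus $1\notin I(E_v)$. To select one, canonically extend a basis of $I(E_v)+F\cdot1$ to a basis of $V$, and read the values on the new basis vectors from $Q_v$.

A uniform $Q_v$ yields a uniform map with the properties in (iii). It is important that $\Lambda_v$ is computed from $\rho,z_v,K_v,Q_v$, *without* $w_v$.

For a cell $e$ and a bit $\beta$, the string $s(e,\beta)$ displays $\lambda$, the frame, $\rho$, $e$ and $\beta$. For every non-root node $v$ on the path of $e$, it also displays
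$$z_v\quad\text{and}\quad\bigl(\Lambda_v(\mu\ell)\bigr)_{\deg\mu\le m},$$
where $\ell$ is the form of $e$ at $v$ and $\mu$ ranges over monomials. These are $O(q\log q)$ bits, which we pad to length $n^3$. For a leaf $x$, let $\beta_x$ be the first bit of $K_x$. The language specified is
$$L=\{s((x,y),\beta_x)\mid (x,y)\text{ is a cell}\}.$$
Membership is decidable in polynomial time from the specification, by following one path of the tree. Let $\mathcal L_2$ consist of all these languages with binding $\rho$. Since being binding is decidable, $\mathcal L_2$ is an indexed family.

*Claim 1.* $\mathcal L_2$ has an economical IIM.

We apply Lemma 4 with $X$ the set of all cells. Only (b) has to be shown. The strings of $\sigma$ display $z_v$, and hence determine $E_v$, for all non-root nodes above cells of $\sigma$. By Lemma 2 we can find the solved and the refuted nodes, and thus decide membership in $H(\sigma)$.

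Next, we can compute the key of any given open node.

- If $v$ is refuted, Lemma 2 and linear algebra express 1 as an element of $I(E_v)$ plus a combination of products $\mu\ell$ whose images under $\Lambda_v$ are displayed. This gives $K_v=\Lambda_v(1)$.
- If $v$ is solved, the solution contains an opening of $z_v$. Since $\rho$ is binding, its message is $\kappa_v$. So two solved children give the key of their parent.
- The key of a node gives the keys of its children by (i).

Now let $e=(x,y)\in H(\sigma)$. By (H1), either $\beta_x$ is displayed or $K_x$ is known. Let $v$ be a non-root node on the path of $e$, with parent $u$, and let $\ell$ be the form of $e$ at $v$. If $v$ is exposed, then the key of its grandparent gives $(K_u,R_u)$, and hence $z_v$ and $\Lambda_v$. Otherwise $\ell\in U_v(\sigma)$. Since $\ell\neq0$, some cell of $\sigma$ lies below $v$, and so $z_v$ is displayed. The values $\Lambda_v(\mu\ell)$ follow by linearity. Thus we obtain $s(e,\beta_x)$. This proves Claim 1.

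For Assertion (2), fix $h$, and let $q$ be least such that $(h,k(\lambda),q)$ is a frame. Then $n$ is polynomial in $\lambda$, and $n<2^\lambda$ for large $\lambda$.

**Sampler:** "Choose $\rho$ and the pair of the root uniformly. Go through the schedule given by the solutions $w_v$. For each cell $e$, choose a new random bit $\beta$, and output $s(e,\beta)$ and then $s(e,1-\beta)$, with their labels."

By Proposition 2, the language lies in $\mathcal L_2$ with probability at least $1-2^{-\lambda}$. The *challenge* of a leaf $x$ is the first round belonging to the cell $e_x$. Its history consists of both labeled strings of every cell in $S_x$.

Let $x$ be a uniform leaf, with path $v_0,\dots,v_h$. For $1\le j\le h$, let $J_j=\{f\in V\mid f(w_{v_j})=0\}$. Let $Y_j$ consist of

- $z_{v_j}$, $w_{v_j}$ and the restriction of $\Lambda_{v_j}$ to $J_j$,
- the tuples $(z_v,K_v,R_v,Q_v)$ for all siblings $v\ne v_j$ of $v_j$.

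*Claim 2.* From $\rho,x,Y_1,\dots,Y_h$ one can compute in polynomial time both strings $s(e_x,\beta)$ and the lexicographically sorted history of the challenge of $x$.

If a cell is true at $v_i$ and $\ell$ is its form there, then all products $\mu\ell$ lie in $J_i$. So the part of its strings belonging to $v_i$ is determined by $Y_i$. This handles $e_x$.

A cell of $S_x$ lies in $B_v$ for a left sibling $v$ of some $v_j$. It is true at $v_1,\dots,v_{j-1}$. The tuple $(z_v,K_v,R_v,Q_v)$ gives $\Lambda_v$ and all data of the proper descendants of $v$. Hence it gives the remaining parts of the strings as well as their labels. This proves Claim 2.

*Claim 3.* Fix $j$, and write $u=v_{j-1}$ and $v=v_j$. Suppose that $\rho$, $x$ and $(K_u,R_u)$ are uniform and independent. Then $(\rho,x,Y_j,K_v,R_v)$ is indistinguishable from $(\rho,x,Y_j^*,K',R')$, where $Y^*_j$ is efficiently samplable from $\rho$ and $x$, and $(K',R')$ is uniform and independent of the rest.

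We modify the experiment twice.

First, replace $z_{v'}$ by a commitment to $0^\lambda$ for each of the $n-1$ siblings $v'$ of $v$. The coins of these commitments are uniform and are used nowhere else in the tuple. In particular, the solutions $w_{v'}$ do not occur in $Y_j$. By Proposition 2 and a hybrid argument, the change is indistinguishable.

Now $r_u$ occurs only in $\kappa_v=K_u+\iota r_u$, with $\iota\neq0$. So $\kappa_v$ is uniform and independent of $K_u$, and we may sample it directly. Thereafter $K_u$ is used only as the seed of $G$. Second, replace $G(K_u)$ by a uniform string. By Proposition 1 this change is indistinguishable, too.

In the resulting experiment $K_v,R_v,Q_v$ are uniform and independent of all other choices. They enter $Y_j$ only through the restriction of $\Lambda_v$ to $J_j$. We have $I(E_v)\subseteq J_j$ and $V=J_j\oplus F\cdot1$. Hence, for every value of $K_v$, this restriction is a uniform linear map on $J_j$ that vanishes on $I(E_v)$. So $(K_v,R_v)$ is independent of $(\rho,x,Y_j)$. Taking the resulting $Y_j$ as $Y_j^*$ proves Claim 3.

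*Claim 4.* No adversary given $\rho,x,Y_1,\dots,Y_h$ guesses $\beta_x$ with probability non-negligibly greater than $1/2$.

For $0\le j\le h$ consider the following experiment. Sample $Y_1^*,\dots,Y_j^*$ independently given $\rho$ and $x$. Choose a new uniform pair for $v_j$, and derive $Y_{j+1},\dots,Y_h$ and $K_x$ from it. Experiment 0 is the real one. By Claim 3, Experiments $j-1$ and $j$ are indistinguishable, even if $K_x$ is included in the output. In Experiment $h$, the key $K_x$ is uniform and independent of everything else. This proves Claim 4.

Finally, let $A$ be a predictor as in (2). Consider the following adversary.

**Algorithm $\mathcal B$:** "Given $\rho,x,Y_1,\dots,Y_h$, choose a random bit $\beta$. Using Claim 2, run $A$ on the sorted history and the string $s(e_x,\beta)$. If $A$ guesses 1, output $\beta$. Otherwise, output $1-\beta$."

The output is $\beta_x$ exactly if $A$ guesses correctly. By Claim 4, $A$ errs on the sorted history with probability at least $1/2-o(1)$. If $\rho$ is binding, then replacing the sorted history by the actual one changes this probability by at most $\delta$. Thus $A$ errs at the challenge of a uniform leaf with probability at least $1/2-\delta-o(1)$. Summing over the $n^h$ leaves completes the proof. □

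Bun [6] calls a polynomial time predictor an efficient *no-regret* learner if it makes $poly\cdot T^{1-\varepsilon}$ expected mistakes in $T$ rounds. Even this weak guarantee is unattainable without the order.

**Corollary 5.** *Assume that one-way functions exist. Let $p$ be a polynomial, let $0<\varepsilon\le1$, and let $\delta<1/2$. No probabilistic polynomial time $\delta$-rearrangement-independent predictor makes at most $p(\|L\|)\,T^{1-\varepsilon}$ expected mistakes for all $L\in\mathcal L_2$, all $T$, and all sequences of $T$ examples for $L$.*

*Proof.* Let $p$ have degree $a$. Choose $h\ge2$ with $\varepsilon(h+1)>3a+1$. Then $p(n^3)(2n^{h+1})^{1-\varepsilon}=o(n^h)$. The runs of the sampler with non-binding $\rho$ contribute at most $2^{-\lambda}T=o(1)$ to the expected number of mistakes. So such a predictor would contradict Theorem 4. □

The assumption cannot be weakened as long as the hard sequences are efficiently samplable. Prediction by inverting the sampler is an idea of Impagliazzo and Levin [13], which we combine with Theorem 1.

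Let $b$ be polynomially bounded. A *$b$-sampler* for $\mathcal L$ is a probabilistic polynomial time algorithm that outputs $T(\lambda)$ labeled strings on input $1^\lambda$. Here $T$ is computable in time polynomial in $\lambda$. Except with negligible probability, the strings have to be examples for some $L\in\mathcal L$ with $\|L\|\le b(\lambda)$. Predictors may now receive $1^\lambda$ as an additional input. This makes no difference for $\mathcal L_2$, whose strings display $\lambda$.

**Theorem 6.** *The following statements are equivalent.*

(1) *One-way functions exist.*

(2) *Some indexed family has a deterministic polynomial time predictor with at most $\|L\|$ mistakes, and a $b$-sampler on which every probabilistic polynomial time set-driven predictor makes more than $2b(\lambda)+1$ expected mistakes for all large $\lambda$.*

*Proof.* Theorem 4 with $h=4$ and $b=n^3$ shows that (1) implies (2).

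For the converse, suppose that one-way functions do not exist, and take any family with such a predictor and any $b$-sampler for it. By repeating the last example we may assume that $T$ is a power of 2. Let $\omega$ consist of the coins of the sampler and a uniform number $t<T$. Let $f_\lambda(\omega)$ be the *set* of the first $t$ examples together with the next string, and let $y(\omega)$ be the label of that string. Take $Inv$ from Proposition 3 with distance at most $1/(2T)$.

**Predictor $A$:** "Apply $Inv$ to the range of the history and the current string, obtaining $\omega'$. Guess $y(\omega')$, or 0 if $\omega'$ is malformed."

This predictor is set-driven and runs in polynomial time. By Theorem 1 there is also a deterministic set-driven predictor $A'$, possibly inefficient, with at most $\|L\|$ mistakes. Hence
$$\Pr[A'(f_\lambda(\omega))\ne y(\omega)]\le b/T+\eta$$
with negligible $\eta$.

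Suppose first that $\omega'$ is an exactly uniform preimage of $f_\lambda(\omega)$. Then $\omega'$ is distributed like $\omega$. If $y(\omega)\ne y(\omega')$, one of these labels differs from $A'(f_\lambda(\omega))$. So this event has probability at most $2(b/T+\eta)$. For infinitely many $\lambda$, using $Inv$ adds at most $1/(2T)$. Multiplying by $T$, we see that $A$ makes at most $2b+2T\eta+1/2\le 2b+1$ expected mistakes for infinitely many $\lambda$. Thus (2) fails. □

## 7. Summary

We have shown that the order of the data, although it is chosen by an adversary, is a computational resource. The following table collects the results.

| | order independence costs no mistakes if | order independence is a restriction if | the latter condition is exact for |
|---|---|---|---|
| efficient consistent and conservative learning from text | $\mathcal P=\mathcal{NP}$ | $\mathcal{NP}\not\subseteq\mathcal P/poly$ | non-uniformly efficient set-driven IIMs |
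| efficient prediction from labeled data | $\mathcal P=\mathcal{NP}$ | one-way functions exist | samplable sequences |

The reason can be described as follows. Further data never destroy information about the target, but they can make it hard to extract. An unbounded learner does not notice this, since it can search for the most useful subsequence of its input, as in Theorem 1. An efficient learner has to take note of a useful subsequence when it occurs. Consequently, if one-way functions exist, no method that retrains on the unordered sample is universal for efficient mistake-bounded learning, however much polynomial time it spends in each round.

Several problems remain open. First, for uniform set-driven IIMs we have not closed the gap between $\mathcal P\ne\mathcal{NP}$, which is necessary for our separation, and $\mathcal{NP}\not\subseteq\mathcal P/poly$, which is sufficient. Second, our sequences force $T^{1-\varepsilon}$ mistakes for every $\varepsilon>0$, and we do not know whether one-way functions suffice to force mistakes in nearly half of all rounds. Finally, our families were designed for the purpose. It would be interesting to know whether a natural class of automata or grammars needs the order of its data, too.
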